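# Optimal timescale bounds for Projected Markov Models, and a measurable slow process that no correlation function shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Projected Markov Model (PMM) is a reversible Markov process observed on finitely many clusters. Its slowest relaxation timescale is usually bounded from below by the slowest decay found in correlation functions of the data. Here we ask for the best lower bound that the data permit. For stationary ergodic trajectories in discrete time, we show that it is the limit of a sequence of semidefinite conditions on branching trajectories. The same conditions characterize PMMs and yield an asymptotically optimal lower confidence bound. We then show that the optimal bound can exceed every observable decay time by an arbitrarily large factor. In an explicit system with 272 microstates and 31 clusters, correlation functions of all orders decay at rate at least one. Nevertheless, every reversible Markov model of the data, of any size, contains the same slow process, whose rate can be made arbitrarily small. Without detailed balance, the data have an exact Hidden Markov Model with no slow process.

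---

The slowest relaxation timescale of a molecule determines how long it must be simulated or recorded before equilibrium averages can be trusted. This timescale has to be inferred from a projection, such as a clustering of configurations or a single-molecule signal. Markov state models (MSMs) underestimate it, as do all estimates obeying the variational principle [1, 2]. Noé, Wu, Prinz and Plattner [3] proposed to assume only that the unobserved dynamics are Markovian and reversible. They called the observed process a Projected Markov Model (PMM) and approximated it by Hidden Markov Models (HMMs) with detailed balance. Observable operator models later provided direct estimators for PMMs of finite rank [4, 5].

However, a process may be completely hidden by the projection, which Ref. [3] describes as the worst case for its method. One expects that a process with zero amplitude in every observable can be deleted from the model. In the linear theory of aggregated Markov processes this is correct [6, 7]. But the reduced linear model need not be a Markov process. We therefore ask: *how fast can an equilibrium system relax, given that it produces the observed trajectories?*

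Here we answer this question for discrete-time data by an exact formula, in which the paths of the variational principle are replaced by trees. We also show that the answer can be arbitrarily far from the variational one. Detailed balance and nonnegative rates can force a slow process, and determine its rate, even though it contributes to no correlation function.

Several earlier results are related. Nonnegative realizations of linear systems may need extra states and eigenvalues [8]. Processes missed by two-time correlations may appear at higher order [9], whereas ours is absent at all orders. Aznagulov has bounded the entropy production of all finite Markov models of given data [10], and the number of states of reversible models with prescribed modes [11]. We are not aware of an earlier formula for the smallest compatible relaxation time, or of a separation between it and the observable one.

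Our tools also have precedents. The isometry in Sec. I is the Osterwalder–Schrader construction [12]. The tree argument is of de Finetti type, as in hierarchical exchangeability [13], and follows the idea of testing for a hidden variable by symmetric extensions [14, 15]. The example builds on Spekkens's toy model of two qubits [16] and on the classical geometry of pairs and matchings of six points [17].

## I. Projected Markov Models and their visible timescales

We observe a stationary ergodic process $s_t\in\{1,\dots,n\}$, with $t$ counting multiples of a lag time $\tau$.

*Definition: An **equilibrium model** $\mathcal M$ of the data is a stationary Markov chain $z_t$ on a standard Borel space $\Omega$, reversible with respect to its distribution $\mu$, together with a partition $S_1,\dots,S_n$ of $\Omega$, such that the sequence of cluster indices has the law of $\{s_t\}$.*

The data are a PMM if such a model exists. We assume neither metastability nor finite rank. An HMM with detailed balance is included by taking $z_t$ to be the pair of hidden state and output, which does not change the nonzero eigenvalues.

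The transition operator $P$ is self-adjoint on $L^2(\mu)$. Let $\lambda(\mathcal M)$ be the smallest $\lambda\in[0,1]$ such that

$$\langle\phi,P\phi\rangle\le\lambda\langle\phi,\phi\rangle\qquad\text{for all }\phi\perp1. \tag{1}$$

The associated timescale is $-\tau/\ln\lambda$. The data give no upper bound on it, since an independent, unobserved slow coordinate can always be added. The best lower bound is given by

$$\lambda_{\rm eq}=\inf_{\mathcal M}\lambda(\mathcal M),$$

where the infimum runs over all equilibrium models of the data.

To describe what correlation functions see, let $D_i$ be multiplication by the indicator of $S_i$. The **visible subspace** $H$ is the closed span of the functions $W1$, where $W$ is any finite product of the operators $P$ and $D_i$. By detailed balance, $W^*$ is again such a product. Hence $\langle W_11,W_21\rangle=\langle1,W_1^*W_21\rangle$ is the probability of an observed event.

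For a second equilibrium model $\mathcal M'$ of the same data, replacing each factor by its counterpart therefore defines an isometry $U$ from $H$ onto $H'$, with

$$U1=1,\qquad UP=P'U,\qquad UD_i=D_i'U. \tag{2}$$

Define $\lambda_{\rm vis}$ by restricting Eq. (1) to $\phi\in H$. By Eq. (2) it depends only on the data, so

$$\lambda_{\rm vis}\le\lambda_{\rm eq}\le\lambda(\mathcal M).$$

Let $X$ and $Y$ be square-integrable functions of $\{s_t\}_{t\le0}$ and $\{s_t\}_{t\ge k}$, respectively. The functions $\phi_X=\mathbb E[X\mid z_0]$ and $\phi_Y=\mathbb E[Y\mid z_k]$ belong to $H$, and

$$\mathbb E[XY]=\langle\phi_X,P^k\phi_Y\rangle. \tag{3}$$

Thus all observed correlation functions are governed by $P$ on $H$. In particular, no variational estimate can improve on $\lambda_{\rm vis}$, even with basis functions that depend on entire histories.

The definitions of an equilibrium model and of $H$, and Eqs. (2) and (3), carry over to continuous time when $P$ is replaced by a semigroup $P_t$.

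## II. The optimal bound from branching trajectories

Suppose that we could launch several trajectories from one microstate, and then launch several more from each point reached. Detailed balance would make the law of the resulting tree of cluster labels independent of the vertex at which we started. The observed data contain only the paths in this tree. We can nevertheless require that a law for the whole tree exists.

### A. A sequence of semidefinite conditions

For $d\ge1$, let $B_d$ be the rooted tree of depth $d$ in which each vertex above the last level has $d$ children. Put $W_d=B_{2d+2}$. Its longest paths have $L_d=4d+5$ vertices.

A distribution $\nu$ of cluster labels on $W_d$ is **homogeneous** if every isomorphism between two subtrees, with roots disregarded, preserves their marginal distributions. All longest paths then have the same marginal, denoted $p_\nu$.

For $j=0,1,2$, take a path with $j$ edges and attach a copy of $B_d$ by its root at each end. For $j=0$ the copies share only their root. The resulting tree fits into $W_d$. Let $C_j(\alpha,\beta)$ be the probability that the two copies carry the labelings $\alpha$ and $\beta$. The matrices $\mathbf C_j$ are symmetric and linear in $\nu$. We impose

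$$\mathbf C_0-\mathbf C_1\succeq0,\qquad \mathbf C_1-\mathbf C_2\preceq\lambda\,(\mathbf C_0-\mathbf C_1). \tag{4}$$

Call $\lambda\in[0,1]$ **feasible at level $d$** if some homogeneous $\nu$ satisfies Eq. (4) and $p_\nu$ is the law of $L_d$ consecutive observations. For fixed $\lambda$ this is a finite semidefinite feasibility problem. When a feasible value exists, there is a smallest one by compactness, and we call it $\lambda^{(d)}$. Appendix A proves the following.

***Theorem 1.*** *Let $\{s_t\}$ be a stationary ergodic process on finitely many clusters, in discrete time.*

*(a) It is a PMM if and only if every level has a feasible value. In that case*

$$\lambda^{(1)}\le\lambda^{(2)}\le\cdots\longrightarrow\lambda_{\rm eq},$$

*and some equilibrium model attains $\lambda_{\rm eq}$.*

*(b) For a PMM and any $\lambda<\lambda_{\rm eq}$, there are a length $L$ and a tolerance $\zeta>0$ with the following property. Every reversible model $\mathcal M$ that reproduces the probabilities of observed words of length $L$ to within $\zeta$ has $\lambda(\mathcal M)>\lambda$.*

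*(c) For a PMM and any $L$ and $\zeta>0$, some finite HMM $\mathcal M$ with detailed balance reproduces these probabilities to within $\zeta$ and has $\lambda(\mathcal M)\le\lambda_{\rm eq}$.*

Parts (b) and (c) identify the guarantee that comes with fitting reversible HMMs of unrestricted size. As the fit becomes exact, the slowest hidden eigenvalue is forced up to $\lambda_{\rm eq}$, and no further.

### B. Estimation from one trajectory

Given $s_1,\dots,s_N$, let $\hat p_d$ be the empirical distribution of the $N-L_d+1$ windows of length $L_d$. Fix $0<\delta<1$. Let $\hat\lambda_N$ be the smallest $\lambda\in[0,1]$ such that, for each $d$ with $L_d\le N$, some homogeneous $\nu$ on $W_d$ satisfies Eq. (4) and

$$(1-\lambda)\,\|p_\nu-\hat p_d\|_2^2\le\frac{2^{d+2}L_d}{\delta\,(N-L_d+1)}. \tag{5}$$

The value $\lambda=1$ always qualifies. No prior bound on a mixing time or on the number of hidden states enters this definition.

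***Theorem 2.*** *For every stationary ergodic PMM in discrete time,*

$$\mathbb P(\hat\lambda_N\le\lambda_{\rm eq})\ge1-\delta\quad\text{for all }N,\qquad \liminf_{N\to\infty}\hat\lambda_N\ge\lambda_{\rm eq}\quad\text{almost surely}.$$

*With $\delta=N^{-1/2}$, the estimate converges to $\lambda_{\rm eq}$ in probability.*

This is asymptotically optimal. A model attaining $\lambda_{\rm eq}$ generates the same data, so a confidence bound valid for all equilibrium systems exceeds $\lambda_{\rm eq}$ with probability at most $\delta$.

## III. Application to a completely hidden process

Consider six spins $\sigma_i=\pm1$, with $\sigma$ and $-\sigma$ identified. These are the 32 **ground states**. For each of the 15 pairs $e\subset\{1,\dots,6\}$, let $\sigma^e$ be $\sigma$ with both spins in $e$ flipped. Let $\sigma^1$ be $\sigma$ with spin 1 flipped. Define the signs and the parity by

$$x_e(\sigma)=\prod_{i\notin e}\sigma_i,\qquad c(\sigma)=\prod_{i=1}^6\sigma_i .$$

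Between $\sigma$ and $\sigma^e$ we place an **intermediate of type $e$**, giving 240 intermediates. An intermediate inherits $c$, $x_e$, and every other sign on which its two ground states agree. The rate matrix $G$ has the following transitions:

- Between an intermediate and each of its two ground states, the rate is 1 in both directions.
- Between the ground states $\sigma$ and $\sigma^1$, the rate is $\epsilon$ in both directions.

For $\epsilon>0$, $G$ is symmetric and irreducible, so $\mu$ is uniform on the 272 microstates.

All ground states form one cluster $S_0$. The intermediates of type $e$ with $x_e=a$ form a cluster $S_{e,a}$. Thus the observer sees which pair is moving and the product of the four spins at rest. Flips of spin 1 are unobserved.

We consider both the continuous-time process $P_t=\exp(tG)$ and the discrete-time chain $P=I+\tau G$ with $\tau=1/20$. In the latter, a rate $\gamma$ stands for the eigenvalue $1-\tau\gamma$. Each process is compared with models in its own time setting. Appendix B proves the following.

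***Theorem 3.*** *Let $0<\epsilon\le1$, and let $\kappa=4\epsilon/17+O(\epsilon^2)$ be the smaller root of*

$$\kappa^2-(17+2\epsilon)\kappa+4\epsilon=0.$$

*(a) The system has one relaxation rate $\kappa\in(0,1)$, and all its other nonzero rates are at least 1. The visible subspace has dimension 136, and its smallest nonzero rate is exactly 1.*

*(b) Every equilibrium model $\{z_t'\}$ of the observed process lumps exactly onto this system. That is, there is a cluster-preserving map $F$ onto the 272 microstates such that $P'(\phi\circ F)=(P\phi)\circ F$ for all $\phi$, and likewise for $P_t$ in continuous time. In particular, every equilibrium model has the relaxation rate $\kappa$.*

*(c) The observed process is also generated exactly by a 240-state HMM without detailed balance, whose nonzero relaxation rates are all real and at least 1.*

In discrete time this gives

$$\lambda_{\rm vis}=1-\frac1{20},\qquad\lambda_{\rm eq}=1-\frac{\kappa}{20}.$$

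The ratio of the two timescales diverges as $\epsilon\to0$, with fixed numbers of microstates and clusters. In continuous time, Eq. (3) bounds the correlation coefficient of any two observables separated by a time $t$ by $\exp(-t)$. Yet no equilibrium system producing these data has a slowest timescale below $1/\kappa\approx17/(4\epsilon)$.

The mechanism is as follows. For small $\epsilon$, the two parities are metastable states with identical output distributions. The parity equals $x_{12}x_{23}x_{13}$, but reading one of these three signs randomizes the other two. On the other hand, detailed balance makes past and future independent and identically distributed, given the microstate. If readings of a sign immediately before and after an instant always agree, the microstate must store that sign. Every equilibrium model therefore stores all 15 signs, and hence the parity. Nonnegativity of the rates then leaves only one way for the parity to evolve.

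By Theorem 1(b), sufficiently accurate reversible HMMs of the discrete-time data must contain a comparably slow process. The estimator of Theorem 2 recovers its eigenvalue. Part (c) shows the other side of this effect: if the data came from the fast nonequilibrium system, imposing detailed balance would create an arbitrarily slow process that the system does not have.

## IV. Conclusions

We have determined the smallest relaxation timescale of an equilibrium system compatible with given discrete-time projected data. It is characterized by extensions of the data from paths to trees, and it can be estimated consistently from one trajectory. It can exceed the variational bound by any factor. Reversible HMMs can thus establish kinetic facts that the spectrum of a linear model of the same data does not contain.

Exact invisibility requires special structure. If the rates of the discrete-time example are perturbed while retaining detailed balance, the slow process may acquire a small amplitude. The window length and tolerance in Theorem 1(b), however, do not depend on that amplitude, so the inference is stable.

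The semidefinite problems grow very quickly with $d$, and we have proved no rate of convergence. Finding small subfamilies of trees that give useful bounds for molecular data remains open.

## Appendix A: Proof that branching trajectories give the optimal bound

### A.1 Every equilibrium model gives a feasible point

Draw the root of $W_d$ from $\mu$, and draw the children of a vertex in state $z$ independently from $P(z,\cdot)$. By stationarity, the marginal on each subtree has the same form. By detailed balance, moving its root across an edge leaves this law unchanged. The law of the cluster labels is therefore homogeneous and has the observed path marginal.

Let $\phi_\alpha(z)$ be the probability that a copy of $B_d$ grown from $z$ carries the labeling $\alpha$. Then

$$C_j(\alpha,\beta)=\langle\phi_\alpha,P^j\phi_\beta\rangle .$$

For $\lambda(\mathcal M)\le\lambda\le1$, both $1-P$ and $(1-P)(\lambda-P)$ are positive semidefinite. This gives Eq. (4), and hence $\lambda^{(d)}\le\lambda_{\rm eq}$.

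A feasible distribution at level $d+1$ restricts to one at level $d$. Indeed, restriction replaces each $\mathbf C_j$ by $\mathbf R^\top\mathbf C_j\mathbf R$, where $\mathbf R$ records the restriction of labelings. Thus $\lambda^{(d)}$ is nondecreasing.

### A.2 A homogeneous tree defines a reversible Markov chain

Now assume only that every level is feasible, and put $\lambda=\lim\lambda^{(d)}$. The trees $W_d$ exhaust the tree $\mathbb T$ in which every vertex has countably infinite degree. A diagonal subsequence of optimal distributions converges to a law of labels on $\mathbb T$. This law is homogeneous on finite subtrees, has the observed path marginals, and satisfies Eq. (4) with this $\lambda$ for every $d$.

The *branches* at a vertex $v$ are the components of $\mathbb T\setminus\{v\}$. A *probe* at $v$ is an embedded copy $B$ of some $B_d$ rooted at $v$. It meets $d$ branches. Write $1_\alpha(B)$ for the indicator that it carries the labeling $\alpha$. Two probes at $v$ are *separate* if they meet no common branch.

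**The microstate.** Take a sequence of pairwise separate copies of $B_d$ at $v$, and let $X_k$ be the average of $1_\alpha$ over the first $k$. Let $X_l'$ come from any other such sequence, or from the same one. Each probe of one sequence is separate from all but at most $d$ probes of the other. Homogeneity gives

$$\mathbb E[X_kX_l']=C_0(\alpha,\alpha)+O\big(d/\max(k,l)\big).$$

Hence $X_k$ converges in $L^2$ to a limit $Z_v(\alpha)$ that does not depend on the sequence. Collect these limits, for all $d$ and $\alpha$, into $Z_v\in[0,1]^{\mathbb N}$.

Summing the coordinates of one level over the labelings with a given root label recovers the indicator of that label at $v$. Moreover, $Z_v$ can be computed after discarding any finite number of branches at $v$.

Let $B$ be a probe at $v$, and let $Y$ be a bounded function of the labels outside the branches met by $B$. Then

$$\mathbb E[1_\alpha(B)\,Y]=\mathbb E[Z_v(\alpha)\,Y]. \tag{A1}$$

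If $Y$ depends on finitely many labels, extend $B$ to a sequence of separate probes that avoid the branches containing those labels. All members give the same expectation, and averaging proves Eq. (A1). The general case follows by approximation.

**The Markov property.** Fix a doubly infinite path $\{v_t\}$, and let $\mathcal B$ be the branch at $v_0$ containing $v_1$. A function $X$ of finitely many labels in $\mathcal B$ can be written as $\sum_\alpha a_\alpha1_\alpha(B)$ for a probe $B$ at $v_0$. The other branches of this probe can be moved away from any given finite set without changing the coefficients. Equation (A1) therefore yields

$$\mathbb E[X\mid\text{labels outside }\mathcal B]=\sum_\alpha a_\alpha Z_{v_0}(\alpha).$$

By approximation, this conditional expectation is a function of $Z_{v_0}$ for every bounded function $X$ of the labels in $\mathcal B$.

The variables $Z_{v_t}$ with $t\ge1$ are functions of the labels in $\mathcal B$. Those with $t\le0$ are functions of the labels outside it. So $\{Z_{v_t}\}$ is Markovian. By homogeneity, $(Z_v,Z_w)$ has the same law for every oriented edge. The chain is thus stationary and reversible, and it is an equilibrium model of the data. Denote its transition operator by $P$ and its distribution by $\mu$.

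### A.3 A component of this chain attains the bound

Apply Eq. (A1) once at each end of the tree defining $\mathbf C_j$. This gives

$$C_j(\alpha,\beta)=\mathbb E[Z_{v_0}(\alpha)Z_{v_j}(\beta)].$$

Each coordinate of level $d$ is a sum of coordinates of level $d+1$. Consequently, Eq. (4) implies

$$\langle\phi,(1-P)(\lambda-P)\phi\rangle\ge0 \tag{A2}$$

for every finite linear combination $\phi$ of coordinates.

These combinations are dense in $L^2(\mu)$. To see this, take separate probes $B,B'$ at $v$. Two applications of Eq. (A1), with a bounded function of $Z_v$ as an extra factor, give

$$\mathbb E[1_\alpha(B)1_\beta(B')\mid Z_v]=Z_v(\alpha)Z_v(\beta).$$

The product of indicators is also a sum of indicators $1_\omega(B'')$ for a larger probe containing both. Its conditional expectation is therefore a sum of coordinates $Z_v(\omega)$. The span of the coordinates thus contains the constants and is closed under multiplication, up to null sets. Density follows from the Stone–Weierstrass theorem.

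Equation (A2) now shows that $P$ has no spectrum in $(\lambda,1)$. The eigenvalue 1 may still be degenerate. Let $\Pi$ be conditional expectation onto the invariant sets of the chain, which is the projection onto that eigenspace. Then

$$\langle\phi,P\phi\rangle-\|\Pi\phi\|^2\le\lambda\big(\|\phi\|^2-\|\Pi\phi\|^2\big).$$

Multiplication by the indicator of an invariant set commutes with $P$ and $\Pi$. Inserting such indicators gives, almost surely,

$$\Pi(\phi P\phi)-(\Pi\phi)^2\le\lambda\big(\Pi(\phi^2)-(\Pi\phi)^2\big).$$

In the same way, $\Pi(\phi P\psi)=\Pi(\psi P\phi)$. Apply both statements to a countable dense set of continuous functions. Almost every ergodic component of $\mu$ is then reversible and satisfies Eq. (1) with this $\lambda$.

Since $\{s_t\}$ is ergodic, its word frequencies converge almost surely to its word probabilities. The same limits hold in almost every component, so almost every component produces the observed law. Choosing one gives a model with $\lambda(\mathcal M)\le\lambda$. Together with A.1, this proves Theorem 1(a).

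### A.4 Approximate models obey the same bound

For (b), choose $d$ with $\lambda^{(d)}>\lambda$ and set $L=L_d$. If no tolerance worked, there would be models with $\lambda(\mathcal M_k)\le\lambda$ whose probabilities of words of length $L$ converge to the observed ones. A limit point of their label distributions on $W_d$ would make $\lambda$ feasible at level $d$, a contradiction.

For (c), take a model attaining $\lambda_{\rm eq}$. Choose increasing finite partitions that refine the clusters and generate the Borel sets, and let $E_k$ be the corresponding conditional expectations. On the range of $E_k$, the operator $E_kPE_k$ is a finite reversible transition matrix satisfying Eq. (1) with $\lambda_{\rm eq}$. It defines an HMM with deterministic outputs. Since $E_k\to I$ strongly, all its word probabilities converge to the observed ones. ∎

### A.5 The confidence bound

Suppose first that $\lambda=\lambda_{\rm eq}<1$, and generate the data from a model attaining it. Fix a word $w$ of length $L=L_d$ and probability $p(w)$. Let $X_t$ indicate an occurrence of $w$ starting at time $t$.

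For $0\le k<L-1$, the covariance of $X_0$ and $X_k$ is at most $p(w)$. For $k\ge L-1$, Eq. (3) writes it as $\langle\phi,P^{k-L+1}\psi\rangle$, with $\phi,\psi\perp1$ and $\|\phi\|^2,\|\psi\|^2\le p(w)$. On $[-1,\lambda]$, every partial geometric sum lies between $0$ and $1/(1-\lambda)$. With $N'=N-L+1$, we obtain

$$\operatorname{Var}\hat p_d(w)\le\frac{p(w)}{N'}\Big(2L+\frac2{1-\lambda}\Big),\qquad \mathbb E\|\hat p_d-p\|_2^2\le\frac{4L}{N'(1-\lambda)}.$$

By Markov's inequality, the distribution constructed in A.1 violates Eq. (5) with probability at most $\delta2^{-d}$. Summing over $d$ proves the first assertion of Theorem 2. That assertion is trivial when $\lambda_{\rm eq}=1$.

Almost surely, $\hat p_d$ converges to the observed marginal for every $d$. Suppose that a subsequence of $\hat\lambda_N$ converges to $\lambda'<1$. Equation (5) and compactness then make $\lambda'$ feasible at every level, so $\lambda'\ge\lambda_{\rm eq}$. This proves the second assertion. The argument also applies to $\delta=N^{-1/2}$, since $N\delta\to\infty$, and the two assertions then give convergence in probability. ∎

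## Appendix B: Proof that the hidden process is present in every equilibrium model

### B.1 The signs determine the spins

A *matching* is a partition of $\{1,\dots,6\}$ into three pairs. There are 15 matchings, and each pair belongs to three. Write $e\sim f$ if $e$ and $f$ are equal or disjoint, so that each $f$ has seven such pairs $e$. Flipping $e$ preserves $x_f$ exactly when $e\sim f$. Flipping spin 1 preserves $x_f$ exactly when $1\in f$. We need three facts.

**(i)** *Signs $y_e=\pm1$ satisfy $y_ey_fy_g=1$ on every matching $\{e,f,g\}$ if and only if $y_e=x_e(\sigma)$ for a ground state $\sigma$. This state is unique.*

The $x_e$ satisfy the relations because each spin occurs twice in the product. Conversely, the relations imply $y_{ij}y_{kl}=y_{ik}y_{jl}$ for distinct $i,j,k,l$. The products of $y$ over the triangles $ijk$ and $jkl$ are therefore equal. Hence all triangles have the same product $b$.

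Put $\sigma_1=1$ and $\sigma_j=by_{1j}$ for $j>1$. Then $\sigma_i\sigma_j=by_{ij}$ for every pair. Multiplying over a matching gives $c(\sigma)=b$, and so $x_{ij}=c\,\sigma_i\sigma_j=y_{ij}$. Uniqueness holds because the signs determine $c=x_{12}x_{23}x_{13}$ and then all $\sigma_i\sigma_j$.

**(ii)** *The signs $x_f$ with $f\sim e$ determine $\sigma$ up to replacement by $\sigma^e$.*

The signs are multiplicative, so it suffices to find the states where they all equal 1. For $e=\{5,6\}$, these conditions give $\sigma_1=\dots=\sigma_4$ and $\sigma_5=\sigma_6$, as claimed.

These seven signs are determined by $x_e$ and one further sign from each matching containing $e$. There are 16 intermediates of type $e$, so these four signs label them bijectively.

**(iii)** *The signs $x_{1j}$ determine $\sigma$ up to replacement by $\sigma^1$.*

This follows from $x_{1j}x_{1k}=\sigma_j\sigma_k$.

### B.2 The slow process is not visible

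Let $\mathbf 1_0$ and $\mathbf 1_e$ be the indicators of the ground states and of the intermediates of type $e$. Put

$$V_0=\operatorname{span}\{\mathbf 1_0,\ \mathbf 1_e\text{ for all }e\},\qquad V_f=\operatorname{span}\{x_f\mathbf 1_0,\ x_f\mathbf 1_e\text{ for }e\sim f\}.$$

Distinct even products of spins are orthogonal. Thus $V=V_0\oplus\bigoplus_fV_f$ has dimension $16+15\cdot8=136$, and $L^2(\mu)=V\oplus cV$.

Each of the spaces $V_0,V_f,cV_0,cV_f$ is invariant under $G$. For $V_f$ and $cV_f$, this uses that the two ground states of an intermediate of type $e\not\sim f$ have opposite $x_f$, so their contributions cancel. If $a$ and $b_e$ are the coefficients on the ground states and on the intermediates, then $G$ acts by

$$a\mapsto\sum_eb_e-(15+\eta)a,\qquad b_e\mapsto2a-2b_e .$$

The sum has $r=15$ terms on $V_0$ and $cV_0$, and $r=7$ terms otherwise. We have $\eta=2\epsilon$ if flipping spin 1 reverses the prefactor ($1$, $x_f$, $c$ or $cx_f$), and $\eta=0$ otherwise.

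Vectors with $a=0$ and $\sum b_e=0$ have rate 2. The remaining rates are the roots of

$$q(\gamma)=\gamma^2-(17+\eta)\gamma+2(15+\eta-r). \tag{B1}$$

For $-3\le r\le7$, both roots are real and at least 1. Indeed, the discriminant is $(13+\eta)^2+8r>0$, the vertex lies to the right of 1, and $q(1)=\eta+14-2r\ge0$.

On $V_f$ with $1\in f$, the roots are 1 and 16. On $V_0$ they are 0 and 17. On $cV_0$ we have $q(0)>0>q(1)$, so the smaller root $\kappa$ lies in $(0,1)$ and the other exceeds 1.

It remains to show that $H=V$. The indicator of $S_{e,a}$ is $\mathbf 1_e(1+ax_e)/2$, and $x_ex_f=x_g$ on a matching. So $V$ is invariant under all cluster projections, and $H\subseteq V$.

For distinct clusters $i,j$, put $J_{ij}=D_iGD_j$. Depending on the time setting,

$$J_{ij}=\tau^{-1}D_iPD_j\qquad\text{or}\qquad J_{ij}=\lim_{t\downarrow0}t^{-1}D_iP_tD_j . \tag{B2}$$

For disjoint $e,f$ and $a,b=\pm1$, the definition of the rates gives

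$$\begin{aligned}
J_{(e,a),0}\,J_{0,(f,b)}1&=2\cdot\mathbf 1[z\in S_{e,a},\ x_f=b],\\
J_{0,(e,a)}\,J_{(e,a),0}\,J_{0,(f,b)}1&=2\cdot\mathbf 1[z\in S_0,\ x_e=a,\ x_f=b].
\end{aligned} \tag{B3}$$

These functions lie in $H$ and span $V$. This proves Theorem 3(a).

### B.3 Every equilibrium model stores the spins

Let $\mathcal M'$ be any equilibrium model of the data, and let $U$ be the isometry of Eq. (2). Its transition operators and cluster projections preserve nonnegativity. By Eq. (B2), $U$ therefore maps every function in Eq. (B3) to a nonnegative function.

Fix disjoint $e,f$. The four indicators in the second line of Eq. (B3) are orthogonal and sum to $\mathbf 1_0$. Their images are nonnegative and orthogonal, and sum to the indicator of $S_0'$. Up to null sets, they must be the indicators of a partition of $S_0'$.

It follows that the functions $y_e=U(x_e\mathbf 1_0)$ take the values $\pm1$ on $S_0'$ and satisfy all the matching relations. By (i), they define a ground state $F(z')$ for almost every $z'\in S_0'$.

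The same argument applies to the first line of Eq. (B3). On $S'_{e,a}$ it provides a sign for each of the three matchings containing $e$. By (ii), these signs and $a$ define an intermediate $F(z')\in S_{e,a}$. We have obtained a cluster-preserving map with

$$Uh=h\circ F\qquad\text{for all }h\in H. \tag{B4}$$

### B.4 The stored spins have the same dynamics

We claim that, for $0<t\le1/20$, each row of $I+tG$ is the only nonnegative measure with its integrals against $H$.

Since $H$ is invariant under the cluster projections, we can argue in one cluster at a time. The mass of the cluster is prescribed. If a sign is constant on the support of the row within this cluster, its integral is plus or minus that mass. Any competing measure must then give the sign the same constant value.

In a cluster $S_{e,a}$, the row charges at most one state, and the signs determine that state by (ii). In $S_0$, the row charges either $\{\sigma,\sigma^1\}$ or $\{\sigma,\sigma^e\}$. By (iii) or (ii), the constant signs confine a competing measure to the same two states. A sign that differs between them then fixes both weights. This proves the claim.

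In discrete time, let $K(z',\cdot)$ be the law of $F(z_1')$ given $z_0'=z'$. By Eqs. (2) and (B4), for almost every $z'$ it has the same integrals against $H$ as $P(F(z'),\cdot)$. The claim shows that the two measures coincide, which is the lumping identity.

In continuous time we use Hoffman's error bound [18] in the following form. For a fixed matrix $\mathbf A$ there is a constant $C$ such that, whenever $\{v\ge0:\mathbf Av=b\}$ is nonempty, every $w\ge0$ lies within distance $C\|\mathbf Aw-b\|$ of this set.

Take the rows of $\mathbf A$ to be a basis of $H$. The law $K_t(z',\cdot)$ of $F(z_t')$ has the same integrals against $H$ as the row $F(z')$ of $P_t=I+tG+O(t^2)$. By the claim and the error bound, it lies within $O(t^2)$ of that row, uniformly for almost all $z'$. Hence

$$\|P_t'(\phi\circ F)-(P_t\phi)\circ F\|_\infty\le C't^2\|\phi\|_\infty$$

for small $t$. Divide an arbitrary time $t$ into $k$ equal steps. Both semigroups are contractions, so the total error is at most $C't^2\|\phi\|_\infty/k$. Letting $k\to\infty$ gives the lumping identity.

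In either setting, the image of $\mu'$ under $F$ is stationary for $G$, and so equals $\mu$. Composition with $F$ therefore maps each eigenfunction of $G$ to a nonzero eigenfunction of $\mathcal M'$ with the same rate. This proves Theorem 3(b).

### B.5 Without detailed balance no slow process is needed

We store only three compatible signs, as in the states of maximal knowledge of Ref. [16]. Let $u=(M,y)$ consist of a matching $M$ and signs $y_f$, $f\in M$, with product 1. These 60 hidden states output the cluster $S_0$. A further 180 hidden states $(e,u)$, with $e\in M$, output $S_{e,y_e}$. Define a rate matrix $\widehat G$ by the following transitions:

1. For $e\in M$, go from $u$ to $(e,u)$ at rate 1.
2. For $e\notin M$, let $f$ be the unique pair of $M$ disjoint from $e$, and let $M'$ be the matching containing $e$ and $f$. Let $u_\pm=(M',y')$ have $y_f'=y_f$ and $y_e'=\pm1$. Go from $u$ to each $(e,u_\pm)$ at rate $1/2$.
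3. Go from $(e,u)$ to $u$ at rate 2.
4. In a state $u$, reverse the two signs $y_f$ with $1\notin f$ at rate $\epsilon$.

Let $\rho_u$ be uniform on the eight ground states with the signs prescribed by $u$. Let $\rho_{e,u}$ be uniform on the four intermediates of type $e$ with these signs. With these distributions as the rows of a matrix $\boldsymbol\rho$, we have

$$\boldsymbol\rho\,G=\widehat G\,\boldsymbol\rho .$$

Transitions 1, 3 and 4 follow directly from the rates of $G$. For transition 2, flipping $e$ preserves $x_f$ and reverses the other two signs of $M$. The jump of type $e$ thus maps $\rho_u$ to the uniform distribution on the eight intermediates of that type with $x_f=y_f$. This distribution is $(\rho_{e,u_+}+\rho_{e,u_-})/2$.

If $\widehat\pi$ is stationary for $\widehat G$, then $\widehat\pi\boldsymbol\rho$ is stationary for $G$, and so equals $\mu$. Each row of $\boldsymbol\rho$ is supported in the cluster output by its hidden state. Hence $\boldsymbol\rho$ also intertwines the cluster projections, and both models give the same probability to every observed event.

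Finally, let $\phi$ be an eigenfunction of $\widehat G$ with rate $\gamma\ne2$. Transition 3 gives $\phi(e,u)=2\phi(u)/(2-\gamma)$. The 60-dimensional space of functions of $u$ splits into functions of $M$ alone and, for each $f$, the functions $y_f\psi(M)$ supported on $M\ni f$. Transition 4 acts on each part as multiplication by $-\eta$, with $\eta\in\{0,2\epsilon\}$.

Newly drawn signs have mean zero, so each part is invariant. On each part the eigenvalue equation reads

$$(15+\eta-\gamma)(2-\gamma)\,\psi=2\,(3I+2A)\,\psi .$$

Here $A$ is the adjacency matrix of distinct matchings that share a pair, restricted to the matchings of that part. This is Eq. (B1), with $r$ an eigenvalue of $3I+2A$.

The three matchings containing $f$ form a triangle, which gives $r=7$ or $r=1$. On all 15 matchings, $A+3I=E^\top E$, where $E$ is the square incidence matrix of pairs and matchings. The matrix $EE^\top-3I$ is the adjacency matrix of the Kneser graph of disjoint pairs, whose eigenvalues are $6$ (simple), $1$ and $-3$. This gives $r=15$ once, with $\eta=0$ and rates 0 and 17, and otherwise $r=5$ or $r=-3$.

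By B.2, all nonzero rates are real and at least 1. In particular $\kappa$ is absent, so by part (b) this HMM cannot satisfy detailed balance. This proves Theorem 3(c). ∎
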